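\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Ccal{\mathcal{C}}
\def\Ecal{\mathcal{E}}
\def\Fcal{\mathcal{F}}
\def\Lcal{\mathcal{L}}
\def\Ncal{\mathcal{N}}
\def\Qcal{\mathcal{Q}}
\def\Rcal{\mathcal{R}}
\def\Ph{\widehat{P}}
\def\Pt{\widetilde{P}}
\def\Pc{\check{P}}
\def\olP{\overline{P}}
\def\Vh{\widehat{V}}
\def\tauh{\widehat{\tau}}
\def\un{\mathbf{1}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tip}{tip}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Limits of the oracle approach and of the slope heuristic\\ in context tree estimation}
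\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garivier and Lerasle proved oracle inequalities for context tree selection in Kullback loss, and left open whether the leading constant can tend to one. We show that it cannot. We work with non-null sources whose continuity rates decrease exponentially, and with arbitrary estimators of memory $n^{o(1)}$. For an alphabet of $m$ letters, let $s_m>0$ solve $s-\ln(1+s)=2\ln m/(m-1)^2$ and let $\kappa_m=\max(1,s_m)$, so that $\kappa_2\approx2.69$. On a generic source, along a subsequence of sample sizes, every estimator loses a factor larger than $\kappa_m$ against the oracle. The threshold is exact if the bound may include a term proportional to the number of nodes whose children are all leaves: a constant $\lambda$ in front of the dimension is then attainable if and only if $\lambda>\kappa_m$.

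We then consider the penalty equal to $c>1$ times the variance term. It is never asymptotically optimal on the whole class, so the last statement of the slope heuristic fails. At confidence level $1-n^{-2}$, and without remainder, its best leading constant is $\max\{(\sqrt c+1)^2,(\sqrt c-1)^{-2}\}$. This is minimal at $c=2$, where it equals $3+2\sqrt2$.
\end{abstract}

\noindent{\small\textbf{Keywords and phrases:} Context trees, Oracle inequalities, Lower bounds, Slope heuristic, Multiplicative cascades.}

\section{Introduction}

Context tree models go back to Rissanen's work on universal coding \cite{Ri83}. In these models, the law of the next symbol depends on a suffix of the past whose length is allowed to vary. Much of the statistical literature concerns the recovery of the tree, see for example \cite{CT06}. Garivier and Lerasle \cite{GL11} regard the trees as approximating models instead. Each tree $\tau$ gives an estimator $\Pt_\tau$ of the transition kernel $P$, and one looks for a tree $\tauh$ such that, with large probability,
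\begin{equation}\label{eq.oracle}
K_\mu(P,\Pt_{\tauh})\le C\min_\tau K_\mu(P,\Pt_\tau)+\text{remainder},
\end{equation}
where $K_\mu$ is the Kullback loss and $C$ should be close to $1$.

For geometrically mixing sources, \cite{GL11} studies BIC-like penalties. The resulting bounds contain a factor $\ln n$ and depend on the smallest transition probability. The same paper studies the slope heuristic of \cite{BM07,AM09} and identifies the variance term of the loss as a minimal penalty. It leaves open the last statement of the heuristic, called \textbf{SH3}, according to which twice this penalty gives \eqref{eq.oracle} with $C\to1$. The survey \cite[Section 4.3]{Ar19} accordingly lists context trees among the partial results. The oracle inequalities of \cite{BO17} hold under weaker assumptions and for another loss, and they also contain logarithms and unspecified constants. We know of no earlier lower bound on $C$ for context trees.

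Our first goal is to find how small the constant can be. In Gaussian sequence models, the price for not knowing an unstructured support is a logarithmic factor, which is known exactly \cite{DJ94}. The price is bounded when the number of models grows only exponentially with the dimension, as it does for trees \cite{BM01}. We prove that, for context trees, it exceeds the number $\kappa_m\ge1$ defined in the abstract (Theorem \ref{theo.lower}). This holds for every estimator of memory $n^{o(1)}$, along a subsequence of sample sizes, on a fixed source that can be taken arbitrarily close to a sequence of independent uniform letters. Conversely, for non-null sources with exponential continuity rates, any constant larger than $\kappa_m$ can be put in front of the dimension, if one also pays for each \emph{tip} of the tree, that is, for each node whose children are all leaves (Theorem \ref{theo.upper}).

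The value $\kappa_m$ comes from the amount of signal that can be hidden along an unknown branch. Detection of such a branch was studied in \cite{ACHZ08} and \cite{BP13}. The latter paper shows, for independent labels, that the threshold is reached when the relative entropy per node equals the logarithm of the branching number. We borrow this idea. What we add is a construction that goes strictly beyond the threshold, its transfer to a single trajectory of a stationary chain, and the matching oracle inequality.

Our second goal is to settle \textbf{SH3}. The penalty considered in \cite{GL11} depends on the source, so Theorem \ref{theo.lower} does not apply to it. We prove by a separate argument that \textbf{SH3} fails for a generic source of our class. We also compute the best constant in \eqref{eq.oracle}, without remainder and at confidence level $1-n^{-2}$, for each multiple $c>1$ of the minimal penalty (Theorems \ref{theo.ideal} and \ref{theo.ideal.lower}). In this sense $c=2$ is indeed the best choice, but its constant is $3+2\sqrt2$.

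Notation is fixed in Section \ref{sect.not}. Section \ref{sect.gen} contains the lower bound and the matching oracle inequality, and Section \ref{sect.slope} deals with the slope heuristic. The proofs are in the appendix.

\section{Notation}\label{sect.not}

Let $A=\{0,\dots,m-1\}$ with $m\ge2$, and let $k=(m-1)^2$. Finite words are the nodes of a tree rooted at the empty word, in which the children of $v$ are the words $bv$, $b\in A$. We write $[v]$ for the set of infinite pasts $x$ that end with $v$. A \emph{rooted subtree} is a finite set of words that contains all the ancestors of its elements.

A context tree $\tau$ is identified with its set of leaves, and its internal nodes form a rooted subtree $I(\tau)$. We write $\sigma\prec\tau$ if $I(\sigma)\subset I(\tau)$. The trees $\sigma\wedge\tau$ and $\sigma\vee\tau$ have internal nodes $I(\sigma)\cap I(\tau)$ and $I(\sigma)\cup I(\tau)$. The dimension of $\tau$ is
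\[
D(\tau)=(m-1)|\tau|=m-1+k|I(\tau)|.
\]

\begin{definition}
A tip of a rooted subtree $I$ is an element of $I$ with no child in $I$. The number of tips is denoted by $\tip(I)$, and $\tip(\tau)=\tip(I(\tau))$.
\end{definition}

We always have $\tip(\tau)\le D(\tau)$, and $\tip(\sigma)\le\tip(\tau)$ if $\sigma\prec\tau$. The trees of renewal processes, used in the simulations of \cite{GL11}, have one tip whatever their size.

Let $(X_t)_{t\in\mathbb Z}$ be a stationary chain with law $\mu$ and kernel $P(a|x)$. For a word $\omega$, let $P(a|\omega)=\mu(\omega a)/\mu(\omega)$. The loss of a kernel $P'$ is
\[
K_\mu(P,P')=\int\KL\big(P(\cdot|x),P'(\cdot|x)\big)\,d\mu(x).
\]
We fix integers $d_n$ with $\lfloor\log_mn\rfloor\le d_n=n^{o(1)}$ and observe $X_{1-d_n}^n$. All context trees have depth at most $d_n$. An \emph{estimator} $\Pc_n$ is any function of the sample whose values are kernels depending only on the last $d_n$ symbols of the past.

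Let $N(\omega a)$ be the number of $t\in\{1,\dots,n\}$ such that $X_{t-|\omega|}^t=\omega a$. Let $N(\omega)=\sum_aN(\omega a)$ and $\Ph(a|\omega)=N(\omega a)/N(\omega)$. For $\omega\in\tau$, the kernels $\Pt_\tau$ and $\olP_\tau$ are equal on $[\omega]$ to $\Ph(\cdot|\omega)$ and $P(\cdot|\omega)$. We set
\begin{align*}
B(\omega)&=2n\int_{[\omega]}\KL\big(P(\cdot|x),P(\cdot|\omega)\big)\,d\mu(x),&
V(\omega)&=2n\mu(\omega)\KL\big(P(\cdot|\omega),\Ph(\cdot|\omega)\big),\\
F(\omega)&=-2\sum_aN(\omega a)\ln\Ph(a|\omega),&
\Vh(\omega)&=2N(\omega)\KL\big(\Ph(\cdot|\omega),P(\cdot|\omega)\big),
\end{align*}
and extend these functions to sets of words by summation. Note that $B(v)\ge\sum_bB(bv)$. Up to the factor $2n$, $B(\tau)$ and $V(\tau)$ are the bias and variance terms of \cite{GL11}:
\[
2nK_\mu(P,\olP_\tau)=B(\tau),\qquad 2nK_\mu(P,\Pt_\tau)=B(\tau)+V(\tau).
\]
Given a penalty, the selected tree is any
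\begin{equation}\label{def.tauh}
\tauh\in\argmin_{\tau\in\Fcal_n}\Big\{\frac{F(\tau)}{2n}+\pen(\tau)\Big\},\qquad
\Fcal_n=\big\{\tau:\ N(\omega a)\ge(\ln n)^4\ \ \forall(\omega,a)\in\tau\times A\big\}.
\end{equation}
The threshold $(\ln n)^4$ is that of \cite[Corollary 11]{GL11}. Null counts are also allowed there. We exclude them because they give an infinite loss for non-null sources.

\section{General results}\label{sect.gen}

\subsection{Assumptions}

Fix $p_0\in(0,1/m)$ and $\rho\in(0,1)$. Let $\epsilon_j(P)$ be the supremum of $|P(a|x)-P(a|y)|$ over all $a$ and all pasts $x,y$ with the same last $j$ symbols. We consider the class
\[
\Ccal=\big\{P:\ P\ge p_0,\ \epsilon_j(P)=o(\rho^j)\big\},\qquad
\|P\|=\sup|P|+\sup_{j\ge0}\rho^{-j}\epsilon_j(P).
\]
By \cite[Propositions 1 and 2]{BFG99}, two chains with kernel $P\in\Ccal$ and arbitrary pasts can be coupled so that the probability that they differ at time $t$ decreases exponentially in $t$, uniformly on bounded subsets of $\Ccal$. Hence $P$ has a unique stationary law $\mu$, which is geometrically $\phi$-mixing. In particular, the mixing and non-degeneracy assumptions of \cite[Section 4]{GL11} hold.

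The space $\Ccal$ is complete. A property holds for \emph{generic} $P$ if it holds on a countable intersection of dense open subsets of $\Ccal$. By Baire's theorem, such sources exist in every neighbourhood of every element of $\Ccal$. We also fix an exponent
\[
0<\alpha<\alpha_0:=\frac{\ln m}{\ln(1/(p_0\rho^2))}.
\]
It can be taken close to $1$ when $p_0$ is close to $1/m$ and $\rho$ is close to $1$. Finally, let $s_m>0$ and $\kappa_m$ be defined by
\begin{equation}\label{def.s}
\frac k2\big(s_m-\ln(1+s_m)\big)=\ln m,\qquad\kappa_m=\max(1,s_m).
\end{equation}
We have $\kappa_2\approx2.6926$, $\kappa_3\approx1.4422$, $\kappa_4\approx1.0024$, and $\kappa_m=1$ for $m\ge5$.

\subsection{A lower bound}

The following theorem is our main result.

\begin{theorem}\label{theo.lower}
For every $\Lambda\ge0$, there exists $\lambda(m,\Lambda)>\kappa_m$ with the following property. Let $(\Pc_n)$ be any sequence of estimators. For generic $P\in\Ccal$, there are an infinite set of sample sizes and deterministic trees $\tau_n$ such that, along this set, $B(\tau_n)\to0$, $D(\tau_n)/n^\alpha\to\infty$ and, with probability tending to $1$,
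\[
\tau_n\in\Fcal_n,\qquad K_\mu(P,\Pt_{\tau_n})\le(1+o(1))\frac{D(\tau_n)}{2n},\qquad
K_\mu(P,\Pc_n)\ge\frac{\lambda(m,\Lambda)D(\tau_n)+\Lambda\tip(\tau_n)}{2n}.
\]
\end{theorem}

The case $\Lambda=0$ gives a lower bound on the constant in \eqref{eq.oracle}.

\begin{corollary}\label{coro.lower}
There exists $C_m>\kappa_m$ such that, for any sequence of estimators and for generic $P\in\Ccal$,
\[
\liminf_{n\to\infty}\P\Big\{K_\mu(P,\Pc_n)\le C_m\min_{\tau\in\Fcal_n}K_\mu(P,\Pt_\tau)+n^{\alpha-1}\Big\}=0.
\]
\end{corollary}

\begin{remark}
The bound covers BIC, resampling penalties and any calibration of them by the slope algorithm. It also covers aggregation procedures, such as context tree weighting \cite{WST95} with depth $d_n$. Since $\tau_n$ is deterministic, the gap is not due to the oracle having access to the noise.
\end{remark}

\begin{remark}
Some restriction on the memory of $\Pc_n$ is necessary. A kernel that reads the whole infinite past can identify an ergodic source from this past alone, without any sample.
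\end{remark}

\subsection{Model selection}

We now show that $\kappa_m$ is the right threshold in Theorem \ref{theo.lower}.

\begin{theorem}\label{theo.upper}
Let $C>1$ and $\lambda>\kappa_m$. There exist $\varepsilon>0$ and $\Lambda>0$, depending only on $(m,C,\lambda)$, such that the tree \eqref{def.tauh} selected with
\begin{equation}\label{def.pen}
\pen(\tau)=\frac{(1+\kappa_m+\varepsilon)D(\tau)+\Lambda\tip(\tau)}{2n}
\end{equation}
satisfies, for every $P\in\Ccal$ and every sequence $r_n\to\infty$,
\[
\P\Big\{K_\mu(P,\Pt_{\tauh})\le\min_\tau\Big[CK_\mu(P,\olP_\tau)+\frac{\lambda D(\tau)+2\Lambda\tip(\tau)}{2n}\Big]+\frac{r_n}n\Big\}\longrightarrow1.
\]
The minimum is over all trees of depth at most $d_n$.
\end{theorem}

Theorems \ref{theo.lower} and \ref{theo.upper} together give the following characterization.

\begin{corollary}\label{coro.iff}
Let $\lambda\ge0$. There exist constants $C,\Lambda$ and estimators $\Pc_n$ such that, for every $P\in\Ccal$,
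\[
\P\Big\{K_\mu(P,\Pc_n)\le\min_\tau\Big[CK_\mu(P,\olP_\tau)+\frac{\lambda D(\tau)+\Lambda\tip(\tau)}{2n}\Big]+n^{\alpha-1}\Big\}\longrightarrow1
\]
if and only if $\lambda>\kappa_m$.
\end{corollary}

\begin{remark}
The tip term is negligible for trees with $\tip(\tau)=o(D(\tau))$. Against such trees, a constant arbitrarily close to $1$ is therefore possible exactly when the alphabet has at least five letters. Since the threshold is approached by a selection rule, aggregation does not improve on it.
\end{remark}

\begin{remark}
The penalty \eqref{def.pen} contains no factor $\ln n$ and does not depend on $p_0$ or $\rho$. It can be minimized by the usual bottom-up recursion, with three cases at each node: leaf, tip, or other internal node.
\end{remark}

\section{Application to the slope heuristic}\label{sect.slope}

For $c>1$, let $\tauh_c$ be any tree selected with $c$ times the minimal penalty of \cite{GL11}, that is, with $\pen(\tau)=cV(\tau)/(2n)$. Statement \textbf{SH3} asserts that $\tauh_2$ satisfies \eqref{eq.oracle} with $C\to1$. Define
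\[
\Gamma(c)=\max\big\{(\sqrt c+1)^2,\ (\sqrt c-1)^{-2}\big\}.
\]
The first term increases with $c$ and the second one decreases. They are equal at $c=2$, so $\Gamma$ has the unique minimum $\Gamma(2)=3+2\sqrt2$.

Our first result is deterministic and holds for any stationary source.

\begin{theorem}\label{theo.ideal}
Let $c>1$. Let $\Fcal$ be a finite family of trees, stable under $\wedge$ and $\vee$, such that $N(\omega)>0$ and
\begin{equation}\label{eq.typ}
|N(\omega a)-n\mu(\omega a)|\le\eta\,n\mu(\omega a)
\end{equation}
for all $\tau\in\Fcal$ and $(\omega,a)\in\tau\times A$. Let $\tauh_c$ be selected in $\Fcal$. If $\eta$ is small enough, then
\[
K_\mu(P,\Pt_{\tauh_c})\le\big(\Gamma(c)+O(\eta^{1/4})\big)\min_{\tau\in\Fcal}K_\mu(P,\Pt_\tau).
\]
The bound on $\eta$ and the implicit constant depend only on $c$.
\end{theorem}

\begin{remark}
For $P\in\Ccal$ and large $n$, Lemma \ref{lem.typ} shows that the hypothesis holds for $\Fcal_n$ with $\eta=O(1/\ln n)$ and probability at least $1-n^{-3}$. The corresponding inequality in \cite[Theorem 8]{GL11} is informative only for $c>2$, and its constant depends on the smallest transition probability.
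\end{remark}

\begin{theorem}\label{theo.ideal.lower}
Let $c>1$, let $\tauh_c$ be selected in $\Fcal_n$, and let $K_n^\star=\min_{\tau\in\Fcal_n}K_\mu(P,\Pt_\tau)$.
\begin{enumerate}
\item[(i)] There exists $\gamma=\gamma(m,c)>0$ such that, for generic $P\in\Ccal$,
\[
\limsup_{n\to\infty}\P\big\{K_\mu(P,\Pt_{\tauh_c})>(1+\gamma)K_n^\star+n^{\alpha-1}\big\}=1.
\]
\item[(ii)] Let $\Gamma'<\Gamma(c)$ and $\delta_n\to0$. For generic $P\in\Ccal$, there are infinitely many $n$ such that
\[
\P\big\{K_\mu(P,\Pt_{\tauh_c})>\Gamma'K_n^\star\big\}>\delta_n.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) disproves \textbf{SH3}, even with a polynomial remainder and an arbitrarily low confidence level. Part (ii) shows that $\Gamma(c)$ cannot be lowered in Theorem \ref{theo.ideal}, at any prescribed confidence level tending to $1$. It does not say that $\Gamma(c)$ is the typical value of the ratio.
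\end{remark}

\section{Conclusion}

For the sources and estimators considered here, the leading constant of an oracle inequality over context trees is bounded away from $1$, and it exceeds $2.69$ for binary sources. When tips are charged separately, the threshold for the constant in front of the dimension is exactly $\kappa_m$. The factor $2$ of the slope heuristic does not give asymptotic optimality, but it minimizes the worst-case constant $\Gamma$.

Two values remain undetermined. The first is the best constant without a tip term, which we only show to be strictly larger than $\kappa_m$. The second is the largest possible $\gamma$ in Theorem \ref{theo.ideal.lower}.

\appendix

\section{Proofs of the general results}

A word $\omega$ is \emph{regular} if $n\mu(\omega a)\ge\frac12(\ln n)^4$ for all $a$, and a set of words is regular if all its elements are. We use the martingales and statistics
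\[
M(\omega,a)=\sum_{t=1}^n\un_{[\omega]}(X_{-\infty}^{t-1})\big(\un_{X_t=a}-P(a|X_{-\infty}^{t-1})\big),\qquad
\chi(S)=\sum_{(\omega,a)\in S\times A}\frac{M(\omega,a)^2}{n\mu(\omega a)}.
\]
As in \cite{GL11}, the definitions give, up to a constant that does not depend on $\tau$,
\begin{equation}\label{eq.dec}
F(\tau)=B(\tau)-\Vh(\tau)+L(\tau),\qquad
L(\tau)=-2\sum_{(\omega,a)\in\tau\times A}\big(N(\omega a)-n\mu(\omega a)\big)\ln P(a|\omega).
\end{equation}
We write $\varphi(p,q)=p\ln(p/q)-p+q$. Then $\KL$ is the sum of $\varphi$ over the letters, and
\begin{equation}\label{eq.phi}
(p-q)^2\le2\max(p,q)\,\varphi(p,q).
\end{equation}
The event $\Omega_n$, of probability at least $1-n^{-3}$, is defined in Lemma \ref{lem.typ}. The first basis vector of $\R^k$ is denoted by $e_1$.

\subsection{Local perturbations of a Markov kernel}\label{sect.pert}

We first record two facts about the topology of $\Ccal$.

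\emph{Continuity.} If $P_i\to P$ in $\Ccal$, any weak limit point of the stationary laws is compatible with $P$, hence equal to $\mu$. So the probability of a given sample is continuous in $P$. For a given sample, so are $B(\tau)$ and $V(\tau)$ for $\tau\in\Fcal_n$. The loss $K_\mu(P,\Pc_n)$ is either continuous or identically infinite. It follows that the probability of an event defined by strict inequalities between these quantities is lower semicontinuous in $P$.

\emph{Density.} Let $\Qcal$ be the set of kernels $Q$ of some finite order $r\ge1$ such that $\min Q>p_0$ and $Q(\cdot|b0^{r-1})$ is not constant in $b$. Replacing all but the last $r$ symbols of the past by $0$ changes $P$ by at most $3\sup_{j\ge r}\rho^{-j}\epsilon_j(P)$ in norm. A further arbitrarily small change gives an element of $\Qcal$. Hence $\Qcal$ is dense in $\Ccal$.

Fix $Q\in\Qcal$, of order $r$ and law $\mu_Q$. For $|v|\ge r$, the symbols $b=x_{-|v|-1}$ and $a$ are independent under $\mu_Q$ given $x\in[v]$. Let $E_v$ be the space of functions $\un_{[v]}(x)g(b,a)$ that are centred in $b$ and in $a$ for this conditional law. These spaces have dimension $k$. They are mutually orthogonal in $L^2(\mu_Q)$, because on the cylinder of a strict descendant of $v$ an element of $E_v$ depends on $a$ only. Let $\psi_v$ be the $\R^k$-valued function formed by an orthonormal basis of $E_v$. Its coordinates are bounded by $p_0^{-(|v|+2)/2}$.

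Fix $\alpha'\in(\alpha,\alpha_0)$ and an integer $h$, and let $j_n=\lceil\alpha'\log_mn\rceil$. For $r\le j\le j_n$ and vectors $\theta_v\in\R^k$ bounded by a fixed constant, define
\[
P_\theta=Q\,(1+f),\qquad f=n^{-1/2}\sum_{j\le|v|<j+h}\langle\theta_v,\psi_v\rangle.
\]
Let $\mu_\theta$ be the corresponding law. When the source is $P_\theta$, let $Z_v=n^{-1/2}\sum_{b,a}\psi_v(bv,a)M(bv,a)$.

\begin{lemma}\label{lem.pert}
The following statements hold as $n\to\infty$, uniformly in $j$, in $\theta$ and in the nodes $v$ with $j\le|v|<j+h$, the source being $P_\theta$.
\begin{enumerate}
\item[(a)] $P_\theta\in\Ccal$, $\|P_\theta-Q\|\to0$, and $\mu_\theta(\omega)=(1+o(1))\mu_Q(\omega)$ uniformly for $|\omega|\le d_n+1$. On $\Omega_n$, all trees of depth at most $j+h$ are in $\Fcal_n$.
\item[(b)] To each kernel $P'$ of memory $d_n$ one can attach vectors $\theta'_v$, which do not depend on $\theta$, such that
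\[
2nK_{\mu_\theta}(P_\theta,P')\ge(1-o(1))\sum_v\|\theta_v-\theta_v'\|^2.
\]
Moreover, $\theta'_v=0$ if $P'(\cdot|x)$ is constant on $[v]$.
\item[(c)] Any fixed number of the vectors $Z_v$ converge jointly in law to independent $\Ncal(0,I_k)$ vectors.
\item[(d)] Suppose that $\theta$ vanishes at the strict descendants of $v$, and let $S_v$ be the set of children of $v$. Then $V(S_v)=O_\P(1)$, $B(v)=\|\theta_v\|^2+o(1)$, and
\[
V(S_v)-V(v)=\|Z_v\|^2+o_\P(1),\qquad F(v)-F(S_v)=\|\theta_v+Z_v\|^2+o_\P(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $f$ is centred in $a$, $P_\theta$ is a kernel. We have $\|f\|_\infty\le\zeta_n$, where $\zeta_n$ is a fixed multiple of $(np_0^j)^{-1/2}$. Hence
\[
\|P_\theta-Q\|=O(\zeta_n\rho^{-j})=O\big(n^{-(1-\alpha'/\alpha_0)/2}\big).
\]
By continuity, $\mu_\theta/\mu_Q\to1$ on $A^r$. Each further letter changes this ratio by a factor in $[1-\zeta_n,1+\zeta_n]$, and $d_n\zeta_n\to0$. The last claim follows from Lemma \ref{lem.typ}, because $np_0^{j+h+1}$ grows polynomially.

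(b) Let $f'$ be $P'/Q-1$ clipped to $[-\zeta_n,\zeta_n]$, and let $\theta'_v=\sqrt n\int f'\psi_v\,d\mu_Q$. The function $\varphi(p,q)$ increases as $q$ moves away from $p$. By (a) and \eqref{eq.phi},
\[
2nK_{\mu_\theta}(P_\theta,P')\ge(1-o(1))\,2n\int\varphi(1+f,1+f')\,d\mu_Q\ge(1-o(1))\,n\int(f-f')^2\,d\mu_Q.
\]
Bessel's inequality gives the bound. If $P'$ is constant on $[v]$, then $f'$ depends only on $a$ there, so it is orthogonal to $E_v$.

(c) The vectors $Z_v$ are terminal values of martingales whose increments are $O(\zeta_n)$. On $\Omega_n$, the empirical frequencies of the words of length $j+h$ are $1+o(1)$ times their $\mu_Q$-probabilities, and $P_\theta=(1+o(1))Q$. The predictable covariance therefore differs by $o_\P(1)$ from the Gram matrix of the functions $\psi_v$, which is the identity. The martingale central limit theorem applies along any sequence of choices of $j$, $\theta$ and the nodes, which gives the uniformity.

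(d) Write $P_\theta(a|bv)=Q(a|v)(1+n^{-1/2}g(b,a))$ and $\Ph(a|bv)=Q(a|v)(1+n^{-1/2}\hat g(b,a))$. We regard $g$ and $\hat g$ as elements of $L^2(\mu_Q)$ supported on $[v]$. Let $\Pi$ be the average over $b$ under $\mu_Q$. The ancestors of $v$ contribute to $g$ a function of $a$ alone, so $\|g\|=O(1)$ and $g-\Pi g\in E_v$ has coordinates $\theta_v$. Since $P_\theta$ is constant on each $[bv]$,
\[
(\hat g-g)(b,a)=\frac{\sqrt n\,M(bv,a)}{N(bv)Q(a|v)}.
\]
Thus $\|\hat g-g\|=O_\P(1)$, and $(I-\Pi)(\hat g-g)\in E_v$ has coordinates $Z_v+o_\P(1)$.

The weights $n\mu_\theta(bv)$ and $N(bv)$ are $(1+o_\P(1))n\mu_Q(bv)$. Hence $P_\theta(\cdot|v)$ and $\Ph(\cdot|v)$ correspond to $\Pi g$ and $\Pi\hat g$, up to errors of norm $o_\P(1)$. We now expand $\varphi$ to second order. Up to $o_\P(1)$, the quantities $V(S_v)$, $V(v)$, $B(v)$ and
\[
F(v)-F(S_v)=2\sum_bN(bv)\KL\big(\Ph(\cdot|bv),\Ph(\cdot|v)\big)
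\]
are respectively $\|\hat g-g\|^2$, $\|\Pi(\hat g-g)\|^2$, $\|g-\Pi g\|^2$ and $\|\hat g-\Pi\hat g\|^2$.
\end{proof}

\subsection{A Gaussian lower bound}

In this subsection, one observes $\vartheta_w+\xi_w$ for all words $w$ with $|w|<h$. The $\xi_w$ are independent $\Ncal(0,I_k)$ vectors, and $\vartheta$ is drawn from a prior $\pi$.

\begin{lemma}\label{lem.gauss}
For every $\Lambda\ge0$, there exists $\lambda_1>\kappa_m$ with the following property. For every $\delta>0$, there are integers $h$, $\ell\ge1/\delta$, $\ell'\le\ell$ and a finitely supported prior $\pi$ such that each $\vartheta$ in the support vanishes outside a rooted subtree with $\ell$ nodes and $\ell'$ tips, and every estimator $\hat\vartheta$ satisfies
\[
\P\big\{\|\hat\vartheta-\vartheta\|^2<\lambda_1k\ell+\Lambda\ell'\big\}\le\delta.
\]
\end{lemma}

\begin{proof}
Let $h=qG$. A \emph{spine} is a path $w_0,\dots,w_{h-1}$ starting at the root. We cut it into $q$ segments of $G$ nodes. In each segment, pick uniformly one of the last $G-1$ nodes and add $1$ modulo $m$ to its first letter. The resulting sibling is the \emph{twig} of the segment. Let $\vartheta$ be equal to $\sqrt{\ln G}\,e_1$ on the twigs, independent with a finitely supported law $\nu$ on the spine, and zero elsewhere. Then $\ell=q(G+1)$ and $\ell'=q+1$.

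We shall choose the spine and $\nu$ so that, for $G\ge G_0(m)$ and all large $q$, every estimator satisfies
\begin{equation}\label{eq.hard}
\P\big\{\|\hat\vartheta-\vartheta\|^2<q\,(Gk\kappa_m+\tfrac12\ln G)\big\}\le\delta.
\end{equation}
The lemma follows by fixing $G\ge G_0(m)$ with $\frac12\ln G\ge k\kappa_m+1+2\Lambda$ and taking $\lambda_1=\kappa_m+1/(k(G+1))$.

\medskip\noindent\emph{Case $s_m\le1$: a known spine.} Take $w_i=0^i$. For a normal mean restricted to a bounded interval, the least favourable prior is finitely supported \cite{Gh64}, and its Bayes risk tends to $1$ as the interval grows \cite{Bi81}. Hence we can choose $\nu$ with quadratic Bayes risk at least $k-1/G$.

Let $(p_i)$ be the posterior law of the position of a twig. The Bayes risk for this twig is
\[
\Big(1-\E\sum_ip_i^2\Big)\ln G\ge\big(1-\E\max_ip_i\big)\ln G.
\]
Here $\E\max_ip_i$ is the probability that an $\Ncal(\sqrt{\ln G},1)$ variable exceeds $G-2$ independent standard normal variables, which tends to $0$. So, for large $G$, the Bayes risk of a segment exceeds $Gk+\frac34\ln G$.

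Let $\Delta$ be $\vartheta$ minus its posterior mean, and let $e$ be the unit vector pointing from the posterior mean to $\hat\vartheta$. Then $\|\hat\vartheta-\vartheta\|^2\ge\|\Delta\|^2-\langle\Delta,e\rangle^2$. Given the observations, the $q$ blocks of $\Delta$ are independent, centred and bounded. Thus $\E\langle\Delta,e\rangle^2$ is bounded uniformly in $q$ and $\hat\vartheta$. The law of large numbers for $\|\Delta\|^2$ gives \eqref{eq.hard}.

\medskip\noindent\emph{Case $s_m>1$: a hidden spine.} Take a uniformly distributed spine, and set $\vartheta=0$ on the first $q_0$ segments and their twigs. The integer $q_0$ is chosen below. Write $\Ncal=\Ncal(0,I_k)$ and $H(\nu)=\KL(\nu*\Ncal,\Ncal)$.

For $\nu=\Ncal(0,sI_k)$ we have $H(\nu)=\frac k2(s-\ln(1+s))$. By \eqref{def.s}, this equals $\ln m-1/G$ for some $s=s_m-O(1/G)$. In general, $H(\nu)$ is half the second moment of $\nu$ minus the mutual information between signal and observation, and mutual information is weakly lower semicontinuous. Discretizing the Gaussian law, we get a finitely supported $\nu$ with
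\[
GH(\nu)+\ln2<G\ln m,\qquad\int\|y\|^2\,d\nu(y)\ge ks_m-O(1/G).
\]

Let $\E_0$ denote expectation under pure noise. Let $\Lcal$ be the likelihood ratio of one segment at a given position, averaged over its values and its twig. It is a product of $G+1$ independent factors. The factor of the twig has second moment $1+(e^{\ln G}-1)/(G-1)=2$. Therefore
\[
\E_0[\Lcal\ln\Lcal]\le GH(\nu)+\ln2<G\ln m.
\]
Since $\Lcal$ has all its moments, $\varrho:=m^{-G(p-1)}\E_0\Lcal^p<1$ for some $p\in(1,2]$.

Let $W_i$ be the average, over the $m^{iG}$ paths from a node to its descendants $iG$ levels below, of the product of the ratios $\Lcal$ of their $i$ segments. We bound $W_i$ by the classical argument for cascades \cite{KP76,Bi92}. Given the first $iG$ levels, $W_{i+1}-W_i$ is a sum of independent copies of $W_1-1$, weighted by the terms of $W_i$. For independent centred variables, $\E|\sum Y_l|^p\le2\sum\E|Y_l|^p$ by \cite{BE65}. Hence
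\[
\E_0|W_{i+1}-W_i|^p\le2\varrho^i\,\E_0|W_1-1|^p,
\]
and $W_\star:=\sup_i(\E_0W_i^p)^{1/p}$ is finite.

The signal lies in the subtree of the node $z=w_{q_0G}$, which is uniform on $A^{q_0G}$. Given $z=z'$, the likelihood ratio $W(z')$ of the observations is, under pure noise, a copy of $W_{q-q_0}$. Let $S$ be the set of $z'\in A^{q_0G}$ whose subtree carries more than a fraction $1/G$ of $\|\hat\vartheta\|^2$. Then $|S|\le G$, and
\[
\P(z\in S)=m^{-q_0G}\,\E_0\sum_{z'\in S}W(z')\le Gm^{-q_0G}\,\E_0\max_{z'}W(z')\le GW_\star\,m^{-q_0G(1-1/p)}.
\]
Choose $q_0$ so that this is at most $\delta/2$. If $z\notin S$, then $\langle\hat\vartheta,\vartheta\rangle\le G^{-1/2}\|\hat\vartheta\|\|\vartheta\|$, and so $\|\hat\vartheta-\vartheta\|^2\ge(1-1/G)\|\vartheta\|^2$. As $q\to\infty$, the last quantity divided by $q$ converges in probability to a limit that is at least $Gks_m+\ln G-O(1)$, with a constant depending only on $m$. This proves \eqref{eq.hard}.
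\end{proof}

\subsection{Proof of Theorem \ref{theo.lower}}

Take $\lambda_1$ from Lemma \ref{lem.gauss} and fix $\lambda\in(\kappa_m,\lambda_1)$. For $i\ge1$, let $\mathcal U_i$ be the set of $P\in\Ccal$ for which there exist $n\ge i$ and a tree $\tau$ such that $B(\tau)<1/i$, $D(\tau)>i\,n^\alpha$ and
\[
\P\big\{\tau\in\Fcal_n,\ V(\tau)<(1+1/i)D(\tau),\ 2nK_\mu(P,\Pc_n)>\lambda D(\tau)+\Lambda\tip(\tau)\big\}>1-1/i.
\]
This set is open by Section \ref{sect.pert}, and the conclusion holds on $\bigcap_i\mathcal U_i$. It remains to approximate a given $Q\in\Qcal$ by elements of $\mathcal U_i$.

Let $\delta$ be small, take $h,\ell,\ell',\pi$ from Lemma \ref{lem.gauss}, and set $\Theta=\lambda_1k\ell+\Lambda\ell'$. Let $j=j_n$ and $J=m^j$. For each $u\in A^j$, draw independently a block $\theta^u=(\theta_{wu})_{|w|<h}$ from $\pi$. Then draw the sample from $P_\theta$. Let $\hat\theta^u$ be the blocks attached to $\Pc_n$ by Lemma \ref{lem.pert}(b).

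\emph{One block.} As in Assouad's method, fix $u$ and condition on the other blocks. Let $\Lcal_\vartheta$ be the likelihood ratio of the sample between $\theta^u=\vartheta$ and $\theta^u=0$, and let $\E_0$ refer to the latter. The two kernels agree outside $[u]$, and the second one equals $Q$ on $[u]$. By Lemma \ref{lem.pert}(a), the first $d_n$ symbols contribute a factor $1+o(1)$. Hence, under $\theta^u=0$,
\[
\ln\Lcal_\vartheta=o(1)+\sum_{t=1}^n\ln\Big(1+n^{-1/2}\sum_w\langle\vartheta_w,\psi_{wu}(X_{-\infty}^t)\rangle\Big)
=\sum_w\langle\vartheta_w,Z_{wu}\rangle-\frac{\|\vartheta\|^2}2+o_\P(1),
\]
where the quadratic term is evaluated on $\Omega_n$. By Lemma \ref{lem.pert}(c), the finite vector $(\Lcal_\vartheta)$ converges in law to the vector of likelihood ratios of the Gaussian model. All these variables are nonnegative with mean $1$, so they are uniformly integrable. The conditional probability that $\|\hat\theta^u-\theta^u\|^2<\Theta$ is at most
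\[
\E_0\max_y\sum_\vartheta\pi(\vartheta)\Lcal_\vartheta\,\un\{\|y-\vartheta\|^2<\Theta\}.
\]
The integrand is a maximum of finitely many linear forms in $(\Lcal_\vartheta)$. The expectation therefore converges to its Gaussian counterpart, which is at most $\delta$ by Lemma \ref{lem.gauss}. This holds along any sequence of choices of $u$ and of the other blocks. Thus, for large $n$, the probability is at most $2\delta$ for every $u$.

\emph{All blocks.} By Markov's inequality and Lemma \ref{lem.pert}(b), with probability at least $1-\sqrt{2\delta}$,
\begin{equation}\label{eq.low}
2nK_{\mu_\theta}(P_\theta,\Pc_n)\ge(1-o(1))(1-\sqrt{2\delta})\,J\Theta.
\end{equation}
This probability is an average over $\theta$, so the same is true for some fixed $\theta$.

For this $\theta$, let $I(\tau)$ consist of the words of length less than $j$ and of the $J$ subtrees carrying the blocks. Then $B(\tau)=0$, $D(\tau)=J(m-1+k\ell)\ge n^{\alpha'}$ and $\tip(\tau)=J\ell'$. On $\Omega_n$ we have $\tau\in\Fcal_n$, and $V(\tau)/D(\tau)\to1$ in probability by Lemma \ref{lem.dev}(b). Since $\ell\ge1/\delta$, $\ell'\le\ell$ and $\lambda<\lambda_1$, the right side of \eqref{eq.low} exceeds $\lambda D(\tau)+\Lambda\tip(\tau)$ for small $\delta$ and large $n$. So $P_\theta\in\mathcal U_i$ for small $\delta$ and large $n$, and $P_\theta\to Q$. \qed

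\subsection{Proof of Theorem \ref{theo.upper}}

Write $s=s_m$ and $\kappa=\kappa_m$. For a small $\varepsilon>0$, set
\[
\delta=\varepsilon^2,\qquad K_0=3\ln\frac{2^m}{1-e^{-\delta^2}},\qquad K_1=\frac{K_0}{\delta^2},\qquad\Lambda=\frac{K_1}{\delta^2}.
\]
In Steps 2 to 4, the constants in $O(\cdot)$ depend only on $m$. We work on $\Omega_n$, and $n$ is large enough for all the $o(1)$ terms to be smaller than $\delta$.

\medskip\noindent\emph{Step 1: the reference tree.} Let $\tau$ minimize $B+\kappa D+\Lambda\tip$, and let $\Rcal$ be the minimum. We claim that $n\mu(\omega a)\ge2(\ln n)^4$ on $\tau\times A$, so that $\tau\in\Fcal_n$ by Lemma \ref{lem.typ}.

Otherwise, by \eqref{eq.basic}, the parent of some leaf has probability at most a constant times $(\ln n)^4/n$. So has a tip $v$ of $\tau$ located at or below this parent. By \eqref{eq.basic} again, $|v|$ is at least a positive multiple of $\ln n$, and $B(v)=o(1)$. Turning $v$ into a leaf raises $B$ by $o(1)$, lowers $D$ by $k$ and does not raise the number of tips. This contradicts the choice of $\tau$.

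\medskip\noindent\emph{Step 2: a skeleton and a family of weights.} Consider the deterministic rooted subtree
\[
T=I(\tau)\cup\{v:\ B(v)>K_1\}.
\]
Its tips outside $I(\tau)$ have disjoint cylinders, each contained in the cylinder of a leaf of $\tau$. Hence
\begin{equation}\label{eq.tipT}
\tip(T)\le\tip(\tau)+B(\tau)/K_1.
\end{equation}
For a tree $\tau'$, define
\[
x(\tau')=\delta^2|I(\tau')|+|I(\tau')\setminus T|\ln m+K_0\big(\tip(\tau')+\tip(T)\big).
\]
We claim that $\sum_{\tau'}e^{-x(\tau')}\le2$.

To see this, grow a random subtree from the root, each included node choosing independently the set of its included children. A node outside $T$ chooses each singleton with probability $e^{-\delta^2}/m$. A node of $T$ with exactly one child in $T$ chooses this child alone with probability $e^{-\delta^2}$. At every node, the mass not yet assigned is spread uniformly over the other subsets, which we call exceptional. Each of them has probability at least $e^{-K_0/3}$.

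To produce $I(\tau')$, exceptional choices are needed only at the tips and branching nodes of $T$, at those of $I(\tau')$, and where $I(\tau')$ leaves $T$. There are at most $2\tip(T)+3\tip(\tau')$ such nodes. So each nonempty $I(\tau')$ is produced with probability at least $e^{-x(\tau')}$, which proves the claim.

\medskip\noindent\emph{Step 3: deviations.} For a regular tree $\tau'$, let $\sigma'$ be the tree with internal nodes $I(\tau')\cap T$, and let $S'$ be the set of leaves of $\tau'$ that are not leaves of $\sigma'$. Let $u=s/(1+s)$. We apply Lemma \ref{lem.dev}(a) to $S'$ and to $\sigma'$, and Lemma \ref{lem.dev}(c) to the pairs $\sigma'\prec\sigma'\vee\tau$ and $\tau\prec\sigma'\vee\tau$. Union bounds over $\tau'$ and over $\sigma'$ give a random variable $Y\ge0$, with $\P(\Omega_n\cap\{Y>y\})\le16e^{-y}$, such that for all regular $\tau'$,
\begin{align*}
u\,\chi(S')&\le-(m-1)|S'|\ln\big(1-(1+o(1))u\big)+2x(\tau')+2Y,\\
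\delta\,\chi(\sigma')&\le-D(\sigma')\ln\big(1-(1+o(1))\delta\big)+2x(\sigma')+2Y,\\
|L(\sigma')-L(\tau)|&\le14\delta\big(B(\sigma')+B(\tau)+D(\sigma')+D(\tau)\big)+4\big(x(\sigma')+Y\big)/\delta.
\end{align*}

Take $\tau'=\tauh$, and write $\sigma$ and $S$ for $\sigma'$ and $S'$. Set
\[
D'=D(\tauh)-D(\sigma),\qquad\Sigma=B(\sigma)+D(\tauh)+\Lambda\tip(\tauh),\qquad\Ecal=\delta(\Rcal+\Sigma+\Lambda Y).
\]
At most $\tip(\tauh)$ leaves of $\sigma$ are internal in $\tauh$, and they lie outside $T$. Therefore
\begin{equation}\label{eq.off}
(m-1)|S|\le D'+(m-1)\tip(\tauh),\qquad B(\sigma)-B(\tauh)\le K_1\tip(\tauh)\le\delta\Ecal.
\end{equation}
By \eqref{eq.tipT}, $x(\sigma)+Y=O(\delta\Ecal)$ and $x(\tauh)=D'\ln m/k+O(\delta\Ecal)$. By \eqref{def.s},
\[
\frac1u\Big(-\ln(1-u)+\frac{2\ln m}k\Big)=1+s.
\]
Using \eqref{eq.Vchi}, the three inequalities become
\begin{equation}\label{eq.three}
V(S)\le(1+s)D'+O(\Ecal),\quad\max\{V(\sigma),\Vh(\sigma)\}\le D(\sigma)+O(\Ecal),\quad|L(\sigma)-L(\tau)|=O(\Ecal).
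\end{equation}

\medskip\noindent\emph{Step 4: two comparisons.} We have $V(\tauh)\le V(\sigma)+V(S)$. Apply Lemma \ref{lem.nested} to $\sigma\prec\tauh$, and bound $2\sqrt{\Delta W}$ by $\delta W+\Delta/\delta$. With \eqref{eq.off} and \eqref{eq.three}, this gives
\[
F(\sigma)-F(\tauh)\le(1+s)D'+O(\Ecal).
\]
On the other hand, $\sigma\in\Fcal_n$ and $\tip(\sigma)\le\tip(\tauh)$, so the left side is at least $(1+\kappa+\varepsilon)D'$ by definition of $\tauh$. As $\kappa\ge s$, it follows that $D'$, $V(S)$ and $F(\sigma)-F(\tauh)$ are all $O(\Ecal/\varepsilon)$. In particular,
\begin{equation}\label{eq.loss}
B(\tauh)+V(\tauh)\le\Sigma+O(\Ecal/\varepsilon).
\end{equation}

We now compare $\tauh$ with $\tau$. Let $\Xi=|\Vh(\tau)-D(\tau)|$. By \eqref{eq.dec} and \eqref{eq.three},
\[
B(\sigma)-D(\sigma)+(1+\kappa+\varepsilon)D(\tauh)+\Lambda\tip(\tauh)\le B(\tau)+(\kappa+\varepsilon)D(\tau)+\Lambda\tip(\tau)+\Xi+O(\Ecal/\varepsilon).
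\]
As $\kappa\ge1$, the left side is at least $\Sigma$. Since $\Ecal/\varepsilon=\varepsilon(\Rcal+\Sigma+\Lambda Y)$, for small $\varepsilon$ we can solve for $\Sigma$ and substitute in \eqref{eq.loss}. We obtain
\[
2nK_\mu(P,\Pt_{\tauh})\le(1+O(\varepsilon))\Rcal+O(\Xi+\Lambda Y).
\]
By Lemma \ref{lem.dev}(b), $\E[\un_{\Omega_n}\Xi]=o(\Rcal)+O(\sqrt\Rcal)=o(\varepsilon\Rcal+r_n)$. Also $Y=O_\P(1)$. With probability tending to $1$, the right side is thus at most $(1+O(\varepsilon))\Rcal+2r_n$. It remains to choose $\varepsilon$ so that $1+O(\varepsilon)\le\min(C,\lambda/\kappa,2)$. \qed

\section{Proofs for the slope heuristic}

In this section, $R(\tau)=B(\tau)+V(\tau)$ and $\tauh=\tauh_c$.

\subsection{Proof of Theorem \ref{theo.ideal}}

Let $\tau_o$ minimize $R$ on $\Fcal$, and let $\sigma=\tauh\wedge\tau_o$ and $\bar\sigma=\tauh\vee\tau_o$. Counted with multiplicity, the leaves of $\sigma$ and $\bar\sigma$ are those of $\tauh$ and $\tau_o$. So each of $\Phi=B,V,F$ satisfies
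\begin{equation}\label{eq.mod}
\Phi(\sigma)+\Phi(\bar\sigma)=\Phi(\tauh)+\Phi(\tau_o).
\end{equation}
Let $(\Delta_1,W_1)$ and $(\Delta_2,W_2)$ be given by Lemma \ref{lem.nested} for $\sigma\prec\tauh$ and $\sigma\prec\tau_o$. By \eqref{eq.mod}, $\Delta_1\le B(\tau_o)$ and $\Delta_2\le B(\tauh)$. The error terms of the lemma are therefore $O(e)$ with $e=\sqrt\eta\,R(\tauh)$, and
\begin{equation}\label{eq.two}
\begin{aligned}
R(\tauh)&=B(\bar\sigma)+V(\sigma)+\Delta_2+W_1+O(e),\\
R(\tau_o)&=B(\bar\sigma)+V(\sigma)+\Delta_1+W_2+O(e).
\end{aligned}
\end{equation}

Comparing $\tauh$ with $\sigma$ gives $c(V(\tauh)-V(\sigma))\le F(\sigma)-F(\tauh)$. Comparing $\tauh$ with $\bar\sigma$ and using \eqref{eq.mod} gives $F(\sigma)-F(\tau_o)\le c(V(\tau_o)-V(\sigma))$. By Lemma \ref{lem.nested},
\[
cW_1\le(\sqrt{\Delta_1}+\sqrt{W_1})^2+O(e),\qquad(\sqrt{\Delta_2}-\sqrt{W_2})^2\le cW_2+O(e).
\]
Taking square roots, we get
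\[
(\sqrt c-1)\sqrt{W_1}\le\sqrt{\Delta_1}+O(\sqrt e),\qquad\sqrt{\Delta_2}\le(\sqrt c+1)\sqrt{W_2}+O(\sqrt e).
\]
With \eqref{eq.two}, this yields $R(\tauh)\le\Gamma(c)R(\tau_o)+O(\eta^{1/4})R(\tauh)$. \qed

\subsection{Proof of Theorem \ref{theo.ideal.lower}}

We prove the inequalities for all minimizers $\tauh$ simultaneously. For a given sample, the set of $P$ for which every minimizer satisfies one of these strict inequalities is open, because $\Fcal_n$ is finite and the criteria are continuous in $P$. As in the proof of Theorem \ref{theo.lower}, it is then enough to find, for each $Q\in\Qcal$, perturbations $P_\theta\to Q$ under which the event has probability tending to $1$ for (i), and bounded away from $0$ for (ii).

\medskip\noindent\emph{Behaviour at one node.} Let $v$ be as in Lemma \ref{lem.pert}(d), and work on $\Omega_n$. Suppose that $v\in I(\tauh)$, and let $S$ be the set of leaves of $\tauh$ below $v$. Since $B(S_v)=0$, we have $\Vh(S)-\Vh(S_v)=F(S_v)-F(S)\ge0$. Since $V=(1+o(1))\Vh$ and $c>1$, this gives
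\begin{equation}\label{eq.deep}
V(S)\ge(1-o(1))V(S_v),\qquad F(S)+cV(S)\ge F(S_v)+(c-o(1))V(S_v).
\end{equation}
Pruning $\tauh$ at $v$ cannot lower the criterion, so $F(S)+cV(S)\le F(v)+cV(v)$. If instead $v$ is a leaf of $\tauh$, splitting it cannot lower the criterion. By Lemma \ref{lem.pert}(d),
\begin{equation}\label{eq.rule}
\begin{aligned}
v\in I(\tauh)&\ \Longrightarrow\ c\|Z_v\|^2\le\|\theta_v+Z_v\|^2+o_\P(1),\\
v\in\tauh&\ \Longrightarrow\ c\|Z_v\|^2\ge\|\theta_v+Z_v\|^2-o_\P(1).
\end{aligned}
\end{equation}
The error terms do not depend on $\tauh$, and they tend to $0$ in probability uniformly in $v$.

\medskip\noindent\emph{Proof of (i).} Fix $t$ so large that the open set
\[
\mathcal O=\big\{z\in\R^k:\ \|z\|^2<t^2-2,\ \ c\|z\|^2>\|te_1+z\|^2+1\big\}
\]
contains $-te_1/2$, and let $q>0$ be its standard Gaussian measure. Take $j=j_n$, $J=m^j$ and $h=2$. For all $u\in A^j$, set $\theta_u=\sqrt{32k/q}\,e_1$ and $\theta_{0u}=te_1$. The other coefficients are zero. This source has a context tree of dimension $(m-1+2k)J\le3kJ$. By Lemma \ref{lem.dev}(b), $\min_{\Fcal_n}R\le4kJ$ with probability tending to $1$.

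By Lemma \ref{lem.pert}(c), applied to pairs of nodes, and Chebyshev's inequality, the proportion of words $u$ with $Z_{0u}\in\mathcal O$ tends to $q$ in probability. By Markov's inequality, the proportion of words $u$ for which the error terms at $0u$ exceed a fixed positive number tends to $0$ in probability. By \eqref{eq.rule} and Lemma \ref{lem.pert}(d), with probability tending to $1$, at least $qJ/2$ words $u$ therefore satisfy
\[
0u\notin I(\tauh)\qquad\text{and}\qquad B(0u)+V(0u)-V(S_{0u})\ge1.
\]

If at least half of them are in $I(\tauh)$, the corresponding words $0u$ are leaves of $\tauh$. Splitting them gives a tree of $\Fcal_n$ and lowers $R$ by at least $qJ/4$. Otherwise, $\Pt_{\tauh}$ is constant on $[u]$ for at least $qJ/4$ words $u$, and Lemma \ref{lem.pert}(b) gives $R(\tauh)\ge(8-o(1))kJ$. In both cases,
\[
R(\tauh)\ge\min_{\Fcal_n}R+\frac{qJ}4\ge\Big(1+\frac q{32k}\Big)\min_{\Fcal_n}R+\frac{qJ}8.
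\]
Since $J\ge n^{\alpha'}$, this proves (i) with $\gamma=q/(32k)$.

\medskip\noindent\emph{Proof of (ii).} Take $j=r$, $h=1$ and $v=0^r$. Let $\theta_v=te_1$ be the only nonzero coefficient, and let $\tau_0=A^r$. By \eqref{eq.Vchi}, $V(\tau_0)=\chi(\tau_0)+o_\P(1)$. The martingale central limit theorem applies jointly to $Z_v$ and the variables $n^{-1/2}M(\omega,a)$, $\omega\in\tau_0$. The two limits are independent, because $E_v$ is orthogonal to the functions of $(x_{-r}^{-1},a)$. Hence, for all fixed $\beta$ and $t$, the event
\[
\big\{V(\tau_0)<1,\ \|Z_v-\beta te_1\|<1\big\}
\]
has a positive limiting probability. We work on this event, with $t$ large, and we discard events of vanishing probability. Considering $\tau_0$ and the tree obtained by splitting $v$, we get
\[
\min_{\Fcal_n}R\le2+\min\big\{t^2,(|\beta|t+1)^2\big\}.
\]

Suppose first that $-1<\beta<-1/(\sqrt c+1)$, so that $c\beta^2>(1+\beta)^2$. By \eqref{eq.rule}, $v\notin I(\tauh)$. Hence $R(\tauh)\ge B(v)\ge t^2-1$. The resulting lower bound on $R(\tauh)/\min R$ tends to $\beta^{-2}$ as $t\to\infty$, and $\beta^{-2}$ can be arbitrarily close to $(\sqrt c+1)^2$.

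Suppose now that $0<\beta<1/(\sqrt c-1)$, so that $c\beta^2<(1+\beta)^2$. By \eqref{eq.rule}, $v$ is not a leaf of $\tauh$. If $v\in I(\tauh)$, then $R(\tauh)\ge(\beta t-1)^2-1$ by \eqref{eq.deep}. Otherwise $0^{r-1}\notin I(\tauh)$, and $R(\tauh)\ge B(0^{r-1})$, which is of order $n$ by definition of $\Qcal$. In both cases we get a lower bound on $R(\tauh)/\min R$ that tends to $\beta^2$ as $t\to\infty$, and $\beta^2$ can be arbitrarily close to $(\sqrt c-1)^{-2}$. \qed

\section{Technical tools}

\subsection{Comparison of two nested trees}

The next lemma holds for any stationary source. It sharpens the control of the cross terms in \cite{GL11}, where the ratio of the transition probabilities of the two trees appears as a factor.

\begin{lemma}\label{lem.nested}
Let $\sigma\prec\tau$. Suppose that $N(\omega)>0$ and that \eqref{eq.typ} holds on $\tau\times A$, with $\eta$ smaller than an absolute constant. Let $\Delta=B(\sigma)-B(\tau)$ and $e=\sqrt\eta\,(\Delta+V(\tau))$. There exists $W\ge0$ such that, with absolute constants,
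\[
V(\tau)-V(\sigma)=W+O(e),\qquad|F(\sigma)-F(\tau)-\Delta-W|\le2\sqrt{\Delta W}+O(e).
\]
\end{lemma}

\begin{proof}
For $\omega\in\tau$, let $w$ be its suffix in $\sigma$. On $\tau\times A$, define $p=P(a|\omega)$, $q=P(a|w)$ and
\[
g=\ln\frac pq,\qquad z'=\frac{\Ph(a|\omega)}p-1,\qquad z=\frac{\Ph(a|w)}q-1,\qquad y=\frac{N(\omega)}{n\mu(\omega)}-1,
\]
with $g=z'=0$ where $p=0$ and $z=0$ where $q=0$. The functions $z'$, $z$ and $y$ are $O(\eta)$. Let $\langle f,f'\rangle=n\sum\mu(\omega a)ff'$. We have $\Delta=2n\sum\mu(\omega)\varphi(p,q)$. Expanding $\varphi$ shows that $V(\tau)$ and $\Vh(\tau)$ are $(1+O(\eta))\|z'\|^2$, and that $V(\sigma)$ and $\Vh(\sigma)$ are $(1+O(\eta))\|z\|^2$.

Summing over the leaves $\omega$ with suffix $w$, we have
\[
N(wa)-N(w)q=\sum_\omega\big(N(\omega a)-N(\omega)p\big)+\sum_\omega n\mu(\omega)\,y\,(p-q).
\]
Multiply by $z$ and sum over $(w,a)$. By \eqref{eq.phi} and the Cauchy--Schwarz inequality, the last term contributes at most $\eta\sqrt{2\Delta}\,\|z\|$ in absolute value. Thus
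\[
\langle z-z',z\rangle=O(\eta)\,\|z\|\big(\|z\|+\|z'\|+\sqrt\Delta\big).
\]
This gives first $\|z\|^2=O(\Delta+V(\tau))$, and then $\langle z-z',z\rangle=O(e)$. With $W=\|z'-z\|^2$, both $V(\tau)-V(\sigma)$ and $\Vh(\tau)-\Vh(\sigma)$ are therefore $W+O(e)$.

Next, since $N(\omega a)=n\mu(\omega a)(1+y)(1+z')$,
\[
F(\sigma)-F(\tau)=\Vh(\tau)-\Vh(\sigma)+2\sum N(\omega a)g=W+\Delta+2\langle(1+y)z',g\rangle+O(e).
\]
Let $g_1=g\un_{|g|\le\sqrt\eta}$. Where $p>0$, we have $\varphi(p,q)=p(g-1+e^{-g})$. Hence $\|g_1\|^2\le(1+O(\sqrt\eta))\Delta$ and $\langle1,|g-g_1|\rangle=O(\Delta/\sqrt\eta)$. Moreover, $pg=\varphi(p,q)+p-q$ and $\sum\mu(\omega)(p-q)z=0$, so $\langle z,g\rangle=O(\eta\Delta)$. It follows that
\[
\langle(1+y)z',g\rangle=\langle z'-z,g_1\rangle+O(e).
\]
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\subsection{Typicality}

From now on, $P$ ranges over a bounded subset of $\Ccal$. All estimates are uniform in $P$ and in the words and trees involved. We have
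\begin{equation}\label{eq.basic}
p_0^{|v|}\le\mu(v)\le(1-p_0)^{|v|},\qquad\mu(v)=O(\mu(bva)),\qquad B(v)=O\big(n\mu(v)\rho^{2|v|}\big).
\end{equation}
The second bound holds because the conditional probabilities of $v$ given two pasts differ by a factor at most $\prod_j(1+\epsilon_j(P)/p_0)$. The third one follows by bounding $\KL$ by the $\chi^2$ divergence. Define $U$ by
\[
N(\omega a)-N(\omega)P(a|\omega)=M(\omega,a)+U(\omega,a).
\]

\begin{lemma}\label{lem.typ}
For large $n$, there is an event $\Omega_n$ of probability at least $1-n^{-3}$ on which every tree of $\Fcal_n$ is regular and, for all regular $\omega$ and all $a$,
\begin{gather}
|N(\omega a)-n\mu(\omega a)|+|M(\omega,a)|+|U(\omega,a)|=O\big(\sqrt{n\mu(\omega a)}\,\ln n\big)=O\big(n\mu(\omega a)/\ln n\big),\label{eq.NMU}\\
\frac{U(\omega,a)^2}{n\mu(\omega a)}=o\big(1+B(\omega)\big),\label{eq.U}\\
V(\omega)=(1+o(1))\Vh(\omega)=\chi(\omega)+o\big(1+\chi(\omega)+B(\omega)\big).\label{eq.Vchi}
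\end{gather}
\end{lemma}

\begin{proof}
Let $f$ depend on the last $q=\lceil K\ln n\rceil$ symbols. Split $\{1,\dots,n\}$ into residue classes modulo $2q$. Within a class, the joint law of the values of $f$ is within $n\phi(q)$ of a product law in total variation, where $\phi(q)$ is the mixing coefficient. We apply Bernstein's inequality in each class. For any given $K'$ and for $K$ large enough, with probability at least $1-n^{-K'}$,
\begin{equation}\label{eq.bern}
\Big|\sum_{t=1}^n\big(f(X_{-\infty}^t)-\mu(f)\big)\Big|=O\big(\sqrt{n\mu(f^2)}\,\ln n+\|f\|_\infty(\ln n)^2\big).
\end{equation}

Consider the words $\omega$ of length at most $q_0=\lceil(\ln n)/p_0\rceil$. There are polynomially many of them, and they include all the regular words. For each $(\omega,a)$, we apply \eqref{eq.bern} to two functions, and $\Omega_n$ is the event on which all these bounds hold.

The first function is the indicator of $\omega a$. It gives the bound on $N$ in \eqref{eq.NMU}. It also shows that $N(\omega a)<(\ln n)^4$ if $n\mu(\omega a)<\frac12(\ln n)^4$. This extends to longer words through their suffix of length $q_0$, so the trees of $\Fcal_n$ are regular.

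The second function is $\un_{[\omega]}(x)(P(a|x)-P(a|\omega))$, whose sum along the trajectory is $U(\omega,a)$. It is centred, its supremum is $O(\rho^{|\omega|})$, and its second moment is at most $B(\omega)/(4n)$ by Pinsker's inequality. Replacing it by its conditional expectation given the last $q$ symbols changes the sum by at most $1$ if $K$ is large. Hence
\[
|U(\omega,a)|=O\big(\sqrt{B(\omega)}\,\ln n+\rho^{|\omega|}(\ln n)^2+1\big).
\]
With \eqref{eq.basic}, this gives \eqref{eq.NMU} for $U$, and then for $M$. It also gives \eqref{eq.U}, because $\rho^{2|\omega|}(\ln n)^4=o(n\mu(\omega a))$. Indeed, this follows from regularity if $|\omega|\ge\sqrt{\ln n}$, and from \eqref{eq.basic} otherwise.

Finally, by \eqref{eq.NMU} and the expansion of $\varphi$, both $V(\omega)$ and $\Vh(\omega)$ are $(1+o(1))\sum_a(M+U)^2/(n\mu(\omega a))$. So \eqref{eq.Vchi} follows from \eqref{eq.U}.
\end{proof}

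\subsection{Deviation inequalities}

\begin{lemma}\label{lem.dev}
There is a sequence $\eta_n\to0$ such that the following statements hold for large $n$.
\begin{enumerate}
\item[(a)] Let $S$ be a regular set of words with disjoint cylinders, and let $0<u<1/(1+\eta_n)$. Then
\[
\E\big[\un_{\Omega_n}e^{u\chi(S)/2}\big]\le2\big(1-(1+\eta_n)u\big)^{-(m-1)|S|/2}.
\]
\item[(b)] For every regular tree $\tau$,
\[
\E\big[\un_{\Omega_n}\big(|V(\tau)-D(\tau)|+|\Vh(\tau)-D(\tau)|\big)\big]=o\big(B(\tau)+D(\tau)\big)+O\big(\sqrt{D(\tau)}\big).
\]
\item[(c)] Fix $\delta\in(0,1]$. For $n$ large enough depending on $\delta$, all regular trees $\sigma\prec\tau$ and all $y>0$,
\[
\P\big(\Omega_n\cap\big\{|L(\sigma)-L(\tau)|>7\delta(B(\sigma)+D(\tau))+2y/\delta\big\}\big)\le2e^{-y}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A bounded variable $g$ satisfies $\ln\E e^{g-\E g}\le\E(e^g-1-g)\le\frac12e^{\|g\|_\infty}\E g^2$. Let $g$ be a function on $S\times A$, and apply this bound conditionally on the past at each time. The conditional second moments add up to $\sum(N(\omega a)-M(\omega,a))g^2$. The resulting supermartingale and \eqref{eq.NMU} give
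\begin{equation}\label{eq.mgf}
\E\Big[\un_{\Omega_n}\exp\Big(\sum gM\Big)\Big]\le\exp\Big(\frac{1+o(1)}2\,e^{\|g\|_\infty}\,n\sum\mu(\omega a)g^2\Big).
\end{equation}

(a) We use a truncated form of the method of mixtures, see \cite{PKL04}. The vector $Z=(M(\omega,a)/\sqrt{n\mu(\omega a)})$ has at most $n$ coordinates. Since $\sum_aM(\omega,a)=0$, it lies in a fixed subspace of dimension $(m-1)|S|$. Let $\xi$ be an independent standard Gaussian vector of this subspace. On $\Omega_n$ we have $\|Z\|_\infty=O(\ln n)$. Hence, integrating in $\xi$ only,
\[
\E_\xi\big[e^{\sqrt u\langle\xi,Z\rangle}\un_{\|\xi\|_\infty\le(\ln n)^{3/2}}\big]
=e^{u\|Z\|^2/2}\,\P_\xi\big(\|\xi+\sqrt uZ\|_\infty\le(\ln n)^{3/2}\big)\ge\tfrac12e^{u\chi(S)/2}.
\]
Apply \eqref{eq.mgf} to $g=\sqrt u\,\xi/\sqrt{n\mu(\omega a)}$, which is $O((\ln n)^{-1/2})$ on the truncation event. By Fubini's theorem, the expectation in (a) is at most $2\,\E e^{(1+\eta_n)u\|\xi\|^2/2}$, which is the announced bound.

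(b) Write $D=D(\tau)$. Part (a) with $u=1/(2\sqrt D)$ gives $\E[\un_{\Omega_n}(\chi(\tau)-D)_+]\le\eta_nD+O(\sqrt D)$. The complement of $\Omega_n$ contributes $o(1)$, since $\chi(\tau)\le mn^2$. On the other hand, by Pinsker's inequality,
\[
\E M(\omega,a)^2=n\int_{[\omega]}P(a|x)\big(1-P(a|x)\big)\,d\mu(x)\ge n\mu(\omega a)\big(1-P(a|\omega)\big)-B(\omega)/4.
\]
Thus $\E\chi(\tau)\ge D-o(B(\tau))$. The two bounds give $\E|\chi(\tau)-D|=o(B(\tau)+D)+O(\sqrt D)$, and \eqref{eq.Vchi} concludes.

(c) Let $g$ and $\Delta\le B(\sigma)$ be as in Lemma \ref{lem.nested} and its proof, and let $g_1=g\un_{|g|\le1}$. By \eqref{eq.NMU},
\[
L(\sigma)-L(\tau)=2\sum\big(N(\omega a)-n\mu(\omega a)\big)g=2\sum(M+U)g+o(\Delta).
\]
Since $g-1+e^{-g}\ge\frac13\min(g^2,|g|)$, both $n\sum\mu(\omega a)g_1^2$ and $n\sum\mu(\omega a)|g-g_1|$ are at most $\frac32\Delta$. By \eqref{eq.NMU}, $\sum(M+U)(g-g_1)=o(\Delta)$. By \eqref{eq.U} and the Cauchy--Schwarz inequality, $\sum Ug_1=o(B(\sigma)+D(\tau))$. Finally, \eqref{eq.mgf} applied to $\pm\delta g_1$ shows that $|\sum g_1M|\le3\delta\Delta+y/\delta$ on $\Omega_n$, outside an event of probability at most $2e^{-y}$.
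\end{proof}

\end{document}
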